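\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A short proof of the unbiased risk estimate for sparse image reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deconvolving a sparse image with the lasso requires a regularization parameter, which Ting, Raich, and Hero select through Stein's unbiased risk estimate (SURE). Their method rests on a theorem: the risk is estimated without bias from the residual and the number of non-zero coefficients, however correlated the columns of the system matrix may be. This paper gives an elementary proof. When the measurement is moved along one column of the system matrix, the corresponding lasso coefficient follows a soft thresholding rule exactly. One scalar Gaussian integral then gives the theorem. No Jacobian, optimality equation, or exceptional null set is needed. The same authors state a companion theorem for their hybrid estimator. That statement is shown to be false, and its trace formula is proved under a convexity condition.
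\end{abstract}

\section{Introduction}
\label{sec:intro}

In molecular imaging, a few occupied locations have to be recovered from a blurred and noisy measurement. The blur makes neighboring columns of the system matrix $\bH$ highly correlated. For this setting, Ting, Raich, and Hero~\cite{ting} tune the lasso~\cite{tib96} by minimizing SURE~\cite{stein}. The basis of the method is~\cite[Thm.~1]{ting}, a risk formula for any $\bH$ with linearly independent columns. In statistical terms, it says that the degrees of freedom of the lasso equal the expected size of its support.

For $\bH=\bI$, the lasso is soft thresholding, and the formula is a scalar calculation due to Donoho and Johnstone~\cite{dj}. For full column rank, it was first given by Zou, Hastie, and Tibshirani~\cite{zou}, who analyzed the solution path. The derivation in~\cite{ting} smooths the penalty and takes a limit in a block matrix inverse. Arbitrary $\bH$ is treated in~\cite{tt,dossal}.

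The shortest earlier proofs known to us are those of Tibshirani and Taylor~\cite{tt}, who use projection onto a polyhedron as in~\cite{mw}, and of Bellec and Zhang~\cite{bz}, who show that the optimality conditions hold strictly with probability one. Each has three steps. The fit is shown to be Lipschitz, so that Stein's divergence formula applies. A null set is found outside which the selected columns and their signs are locally constant. Finally, the optimality equations are solved there and the trace of the Jacobian is taken. The second step is delicate: a flaw in the null set of~\cite{zou} was found and repaired in~\cite{dossal}. Recent work on the constrained lasso also goes through Stein's formula~\cite{sh}.

The proof given here needs none of the three steps. It keeps Stein's device of conditioning on all but one Gaussian coordinate, and the scalar integral behind~\cite{dj}. The coordinate, however, is taken along a \emph{column of $\bH$}. In that direction, a non-zero lasso coefficient has the familiar translation equivariance of least squares. Outside the null set, this is implicit in the known Jacobian. Our observation is that it follows on the whole line from convexity alone, and that it is all the theorem requires. We have not found this argument in the literature. A related one-coefficient analysis, in a different direction and for the purpose of testing, is given by Sengupta and Janson~\cite{sj}.

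The results are as follows.
\begin{enumerate}
\item The main contribution is the short proof of~\cite[Thm.~1]{ting}, under its original hypothesis. It gives a finer identity, valid for each coefficient separately. The additive constant printed in~\cite{ting} has the wrong sign, and is corrected.

\item The second risk formula,~\cite[Thm.~2]{ting}, concerns a hybrid estimator with two thresholds. With equal thresholds it is the lasso formula. With unequal thresholds it cannot be proved, because it is false. Already for a single pixel, no unbiased risk estimate exists.

\item The trace formula of~\cite[Thm.~2]{ting} is proved, again column by column, when its eigenvalue hypothesis is replaced by one that makes the cost convex.
\end{enumerate}

Section~\ref{sec:form} sets up the model and splits the risk over the columns of $\bH$. The results are stated in Section~\ref{sec:sure} and summarized in Section~\ref{sec:summary}. Their proofs are in the Appendix.

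\section{Problem formulation}
\label{sec:form}

An unknown image $\theta\in\RR^M$ is observed through
\begin{equation}
y=\bH\theta+w,\qquad w\sim\mathcal N(0,\sigma^2\bI),
\end{equation}
with $\sigma>0$ and $\bH\in\RR^{N\times M}$ known. The columns $h_1,\dots,h_M$ of $\bH$ are linearly independent. We write $\bG=\bH'\bH$, $t_+=\max(t,0)$, $I(\cdot)$ for an indicator, and $u_j$ for the $j$th standard unit vector. The number of non-zero entries of $x$ is $\|x\|_0$.

An estimator $\hat\theta=\hat\theta(y)$ has residual $e=y-\bH\hat\theta$ and risk
\begin{equation}
R=\frac1N E\|\bH(\hat\theta-\theta)\|_2^2 .
\end{equation}
A function $\hat R$ of $y$ is \emph{unbiased} if $E\hat R=R$ for every $\theta$. Expand the squared norm of $e=w-\bH(\hat\theta-\theta)$ and take expectations. This gives
\begin{equation}\label{eq:risk}
R=-\sigma^2+\frac1N E\|e\|_2^2+\frac2N\sum_{j=1}^M E\big[(h_j'w)\,\hat\theta_j\big].
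\end{equation}
The problem is thus to evaluate the terms of the sum.

The expectations exist whenever $\hat\theta(y)$ is the unique minimizer of $\|y-\bH x\|_2^2$ plus a continuous penalty that is smallest at $x=0$. Indeed, comparison with $x=0$ gives $\|e\|_2\le\|y\|_2$, so $\hat\theta$ grows at most linearly. It is also continuous: if $y_n\to y$, every limit point of $\hat\theta(y_n)$ is a minimizer for $y$.

\section{Unbiased risk estimates}
\label{sec:sure}

\subsection{SURE for lasso}

For $\zeta\ge0$, the lasso estimator is the minimizer of the strictly convex cost
\begin{equation}\label{eq:lasso}
\Psi_y(x)=\|y-\bH x\|_2^2+\zeta\|x\|_1 .
\end{equation}

\begin{theorem}\label{thm:lasso}
Let $\bH$ have linearly independent columns, and let $\hat\theta$ be the lasso estimator. For every $\theta$, $\zeta\ge0$, and $j$,
\begin{equation}\label{eq:coord}
E\big[(h_j'w)\,\hat\theta_j\big]=\sigma^2P(\hat\theta_j\ne0).
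\end{equation}
Consequently, an unbiased estimate of $R$ is
\begin{equation}\label{eq:sure}
\hat R=-\sigma^2+\frac1N\|e\|_2^2+\frac{2\sigma^2}{N}\|\hat\theta\|_0 .
\end{equation}
\end{theorem}

In~\cite{ting}, the first term of (\ref{eq:sure}) is printed as $+\sigma^2$. The case $\bH=\bI$, $\zeta=0$ settles the sign: the risk is $\sigma^2$, while the printed expression is $3\sigma^2$. The offset does not depend on $\zeta$, so it has no effect on the hyperparameter that is selected.

\subsection{SURE for the hybrid estimator}

Let $0\le\zeta_2\le\zeta_1$ and $\Delta=\zeta_1-\zeta_2$. With unit step size, the hybrid estimator of~\cite{ting} is the limit of
\begin{equation}\label{eq:iter}
x^{(n+1)}=T\big(x^{(n)}+\bH'(y-\bH x^{(n)})\big),
\end{equation}
where $T(t)=(t-\zeta_2\sgn t)I(|t|>\zeta_1)$ acts on each entry. Up to a constant, the cost associated with it in~\cite{ting} is the case $\rho=1$ of
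\begin{equation}\label{eq:cost}
\begin{split}
\Psi_{y,\rho}(x)&=\|y-\bH x\|_2^2+\sum_{i=1}^M p_\rho(x_i),\\
p_\rho(t)&=2\zeta_2|t|-\rho(\Delta-|t|)_+^2 .
\end{split}
\end{equation}
Let $S$ be the support of $\hat\theta$, and let $\bH_S$ consist of the columns indexed by $S$. Put
\[
\bC_1=\bH_S'\bH_S,\qquad
\bC_2=-\rho\operatorname{diag}\big(I(|\hat\theta_i|\le\Delta)\big)_{i\in S},
\]
and consider
\begin{equation}\label{eq:trace}
\hat R=-\sigma^2+\frac1N\|e\|_2^2
+\frac{2\sigma^2}{N}\operatorname{tr}\big(\bC_1[\bC_1+\bC_2]^{-1}\big).
\end{equation}
The trace is zero if $S$ is empty.

According to~\cite[Thm.~2]{ting}, this expression with $\rho=1/2$ and leading term $+\sigma^2$ is unbiased for the hybrid estimator, provided that $1/2$ is not an eigenvalue of $\bG$. For $\Delta=0$, the claim with the sign corrected is Thm.~\ref{thm:lasso}. For $\Delta>0$, no change to the formula can make it true.

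\begin{theorem}\label{thm:fail}
Let $M=N=1$, $\bH=h\in(0,1]$, and $\Delta>0$. Let $\hat\theta(y)$ be a Borel choice of a limit of (\ref{eq:iter}), from any starting point. If $h<1$, it may instead be a Borel choice of a minimizer of $\Psi_{y,1}$.
\begin{enumerate}
\item[(a)] If $\sigma>\zeta_1/h$, then (\ref{eq:trace}) is biased at $\theta=0$, for any $\rho$ in $\bC_2$ and either sign of the leading term.
\item[(b)] For every $\sigma>0$, no unbiased estimate of $R$ exists.
\end{enumerate}
\end{theorem}

Every such $h\ne1/\sqrt2$ satisfies the hypotheses of~\cite[Thm.~2]{ting}. The obstruction is the jump in $T$. It is well known for hard thresholding~\cite{score,search}, and the contribution of jumps to the risk is studied in general in~\cite{mh}.

The trace formula does hold when the cost is convex. Formulas of this kind for concave penalties are due to Zhang~\cite[Sec.~5]{zhang}. We include a proof for (\ref{eq:cost}) to record what can be kept of~\cite[Thm.~2]{ting}.

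\begin{theorem}\label{thm:trace}
Let $\rho\ge0$, and suppose that every eigenvalue of $\bG$ exceeds $\rho$. Then $\Psi_{y,\rho}$ has a unique minimizer $\hat\theta$, the matrix $\bC_1+\bC_2$ is invertible, and (\ref{eq:trace}) is an unbiased estimate of the risk of $\hat\theta$.
\end{theorem}

The trace printed in~\cite{ting} therefore belongs to the penalty $p_{1/2}$, and is valid when all eigenvalues lie above $1/2$. The hybrid penalty $p_1$ calls for $\rho=1$ in $\bC_2$.

\section{Summary and future directions}
\label{sec:summary}

Along its own column, each lasso coefficient is a soft thresholding function. The other columns affect only the location of the thresholds, and the Gaussian integral takes the same form wherever these lie. This is why the risk formula for $\bH=\bI$ survives arbitrary correlation between columns.

The argument uses only that the data term is a convex function of the residual, so it may be useful for robust versions of the lasso. For the hybrid iteration, Thm.~\ref{thm:fail} rules out a general unbiased risk estimate. It would be worthwhile to look for a consistent one, as is done for hard thresholding in~\cite{score}.

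\appendices
\section{Proofs of Section III}

\subsection{Proof of Thm.~\ref{thm:lasso}}

\begin{prop}\label{prop:line}
Fix $j$ and $v\in\RR^N$, and let $f(t)=\hat\theta_j(v+th_j)$. There is a $b\in\RR\cup\{+\infty\}$ such that $f(t)_+=(t-b)_+$ for all $t$.
\end{prop}

\textbf{Proof}. If $f$ is never positive, take $b=+\infty$. Otherwise, let $f(t)>0$, and put $y=v+th_j$ and $x=\hat\theta(y)$. Take any $s>-x_j$. For $z$ near $x$, both $z_j$ and $z_j+s$ are positive, and so
\begin{equation}\label{eq:shift}
\Psi_{y+sh_j}(z+su_j)=\Psi_y(z)+\zeta s .
\end{equation}
Hence $x+su_j$ is a local minimizer of $\Psi_{y+sh_j}$, and by convexity it is the minimizer. Thus $f(t+s)=f(t)+s$. Setting $b=t-f(t)$, we have $t>b$ and $f(r)=r-b$ for all $r>b$. Taking $r$ large shows that $b$ is the same for every $t$ with $f(t)>0$. Therefore $f\le0$ on $(-\infty,b]$. $\blacksquare$

Now write
\begin{equation}\label{eq:split}
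y=v+\tau h_j,\qquad \tau=h_j'w/\|h_j\|_2^2 .
\end{equation}
Then $\tau\sim\mathcal N(0,\nu^2)$ with $\nu^2=\sigma^2/\|h_j\|_2^2$. It is independent of $v$, because $v-\bH\theta$ is the component of $w$ orthogonal to $h_j$. Its density $\phi$ satisfies $t\phi(t)=-\nu^2\,d\phi/dt$. By Prop.~\ref{prop:line} and integration by parts,
\begin{align}
E\big[\tau(\hat\theta_j)_+\mid v\big]
&=\int_b^\infty(t-b)\,t\phi(t)\,dt \nonumber\\
&=\nu^2\int_b^\infty\phi(t)\,dt
=\nu^2P(\hat\theta_j>0\mid v). \label{eq:ramp}
\end{align}
Multiply by $\|h_j\|_2^2$ and average over $v$ to get
\[
E\big[(h_j'w)(\hat\theta_j)_+\big]=\sigma^2P(\hat\theta_j>0).
\]
Since $\hat\theta(-y)=-\hat\theta(y)$, the same identity for $(-\theta,-w)$ reads
\[
-E\big[(h_j'w)(-\hat\theta_j)_+\big]=\sigma^2P(\hat\theta_j<0).
\]
The sum of the two is (\ref{eq:coord}), and substitution in (\ref{eq:risk}) gives (\ref{eq:sure}). $\blacksquare$

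\emph{Remark.} The brevity of the proof does not come from the rank assumption. For arbitrary $\bH$ and $\zeta>0$, let $\hat\theta(y)$ be the lexicographically first point of the compact convex set of minimizers. By (\ref{eq:shift}), a translation matches the minimizers near $x$ with those near $x+su_j$. Translation preserves the order, and a point of a convex set that is first locally is first globally. So Prop.~\ref{prop:line} still holds. This $\hat\theta$ is semialgebraic, hence Borel. It satisfies $\zeta\|\hat\theta\|_1\le\|y\|_2^2$, and $\hat\theta_j=0$ if $h_j=0$. Thus (\ref{eq:coord}) and (\ref{eq:sure}) hold for it as well; compare~\cite{dossal}.

\subsection{Proof of Thm.~\ref{thm:fail}}

The remaining two proofs use the scalar Stein lemma~\cite[Lemma~1]{stein}. If $\tau\sim\mathcal N(0,\nu^2)$, and $f$ is an indefinite integral of a function $\dot f$ with $E|\dot f(\tau)|<\infty$, then $\tau f(\tau)$ is integrable and
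\begin{equation}\label{eq:stein}
E[\tau f(\tau)]=\nu^2E\dot f(\tau).
\end{equation}

Limits of (\ref{eq:iter}) do exist. Started at zero, the iteration stays there if $|hy|\le\zeta_1$. Otherwise it follows the contraction $x\mapsto(1-h^2)x+hy-\zeta_2\sgn y$. For any limit $x$, the pair $(x+h(y-hx),x)$ lies in the closure of the graph of $T$. Hence
\begin{equation}\label{eq:gap}
\begin{aligned}
\text{either }\;&x=0\text{ and }|hy|\le\zeta_1,\\
\text{or }\;&|x|\ge\Delta\text{ and }h(y-hx)=\zeta_2\sgn x .
\end{aligned}
\end{equation}
For $h<1$, the cost $\Psi_{y,1}$ is strictly concave on $(-\Delta,0)$ and on $(0,\Delta)$. Its minimizers avoid these intervals, and the first-order conditions again give (\ref{eq:gap}).

(a) By (\ref{eq:gap}), $0<|\hat\theta|\le\Delta$ for at most two values of $y$. The trace in (\ref{eq:trace}) is therefore $I(\hat\theta\ne0)$ almost surely. Let $\theta=0$, so that $y=w$, and put
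\[
c=\zeta_2/h,\qquad q(y)=(|y|-c)_+\sgn y .
\]
By (\ref{eq:gap}), $h\hat\theta=q(y)$ outside the event $B=\{\hat\theta=0,\ |y|>c\}$, and
\[
\{c<|y|<c+h\Delta\}\subset B\subset\{|y|\le\zeta_1/h\}.
\]
Thus $0<P(B)<1$, and $0\le yq(y)<\sigma^2$ on $B$. Since $E[yq(y)]=\sigma^2P(|y|>c)$ by (\ref{eq:stein}), the number
\[
\beta=E[yh\hat\theta]-\sigma^2P(\hat\theta\ne0)
=E\big[(\sigma^2-yq(y))I(B)\big]
\]
lies in $(0,\sigma^2)$. By (\ref{eq:risk}), the bias of (\ref{eq:trace}) is $-2\beta$. With leading term $+\sigma^2$, it is $2\sigma^2-2\beta$. Neither is zero.

(b) Suppose that $\hat R$ is unbiased. By (\ref{eq:risk}), the function $g=(\hat R+\sigma^2-e^2)/(2\sigma^2)$ satisfies $\sigma^2Eg=E[wh\hat\theta]$ for all $\theta$. Let $D$ be an indefinite integral of $g$, and put $F=h\hat\theta-D$. By (\ref{eq:stein}), $E[wF(y)]=0$ for all $\theta$. As $F$ is locally bounded and $wF(y)$ is integrable, $F(y)$ is integrable for all $\theta$. Differentiating the Gaussian density gives
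\[
\frac{d}{d\theta}EF(y)=\frac{h}{\sigma^2}E[wF(y)]=0 .
\]
So $EF(y)$ is constant in $\theta$. By uniqueness of the two-sided Laplace transform, $F$ is constant almost everywhere. Hence $\hat\theta$ agrees almost everywhere with a continuous function. By (\ref{eq:gap}), that function stays within $\zeta_1/h^2$ of $y/h$, so it takes values in $(0,\Delta)$ on a non-empty open set. This contradicts (\ref{eq:gap}). $\blacksquare$

\subsection{Proof of Thm.~\ref{thm:trace}}

The even function $p_\rho(t)+\rho t^2$ is convex, since its derivative for $t>0$ is $2\zeta_2+2\rho\max(t,\Delta)$. As $\bG-\rho\bI$ is positive definite, $\Psi_{y,\rho}$ is strongly convex and $\bC_1+\bC_2$ is positive definite. The minimizer is unique, and it is continuous in $y$ by Section~\ref{sec:form}. It is the solution $x$ of
\begin{equation}\label{eq:kkt}
\begin{aligned}
h_i'(y-\bH x)&=[\zeta_2+\rho(\Delta-|x_i|)_+]\sgn x_i, & x_i&\ne0,\\
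|h_i'(y-\bH x)|&\le\zeta_2+\rho\Delta, & x_i&=0 .
\end{aligned}
\end{equation}

We apply the standard argument for piecewise linear solution paths to the line $y=v+th_j$. The \emph{pattern} of $x$ records which of
\[
(-\infty,-\Delta),\quad[-\Delta,0),\quad\{0\},\quad(0,\Delta],\quad(\Delta,\infty)
\]
contains each $x_i$. For a fixed pattern, (\ref{eq:kkt}) consists of linear equations and inequalities in $(t,x)$. The values of $t$ at which $\hat\theta$ has that pattern therefore form an interval. Subtracting the equations at two points of the interval gives
\[
(\bC_1+\bC_2)\,\delta x_S=\bH_S'h_j\,\delta t .
\]
If $j\in S$, then $\bH_S'h_j$ is the column of $\bC_1$ indexed by $j$. So $t\mapsto\hat\theta_j(v+th_j)$ is continuous, has finitely many affine pieces, and away from their endpoints has slope
\[
d_j(y)=\begin{cases}
\big([\bC_1+\bC_2]^{-1}\bC_1\big)_{jj}, & j\in S,\\
0, & j\notin S .
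\end{cases}
\]
Condition on $v$ in (\ref{eq:split}) and apply (\ref{eq:stein}) to obtain $E[(h_j'w)\hat\theta_j]=\sigma^2Ed_j(y)$. The sum of the $d_j$ is the trace in (\ref{eq:trace}), so (\ref{eq:risk}) completes the proof. $\blacksquare$

\end{document}
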